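\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\B}{{\sf B}}
\newcommand{\U}{\mathbin{\sf U}}
\newcommand{\W}{\mathbin{\sf W}}
\newcommand{\Op}{\mathbin{\sf O}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\e}{\varnothing}
\renewcommand{\phi}{\varphi}

\title{The Logic of Multi-Step Doxastic Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A doxastic strategy is one that is believed to work because certain data is trusted. Jiang and Naumov axiomatised such strategies when they last one step and the same data is trusted before and after that step. This paper removes both restrictions, for memoryless strategies whose outcomes are reassessed from the current data at every step.

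The main result is a sound and complete logical system in which every non-theorem fails in a deterministic game with exponentially many states and linearly many actions. Validity is EXPTIME-complete if there is at least one data variable. The one-step fragment is strongly complete, as Jiang and Naumov conjectured. For finite trusted datasets, additional axioms extend these results to a language that can say which data is trustworthy.
\end{abstract}

\section{Introduction}

On 19 October 2016, the European lander Schiaparelli entered the atmosphere of Mars. It had to descend on its own: open a parachute, discard it at the right height, and brake with thrusters. Its computer derived the height from a radar range, $r$, and an attitude estimate, $\theta$. When the parachute opened, the lander swung so fast that an inertial sensor saturated. The attitude estimate went wrong, and the computer later concluded that it was below the ground. The lander released the parachute, ran the thrusters for three seconds, and fell from about 3.7 kilometres~\cite{esa}.

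Jiang and Naumov~\cite{jn22trust} write $\B^T_X\phi$ when the values of the data variables in set $X$ support the belief in $\phi$ for someone who trusts the variables in set $T$. In our story,
$$
\B^{\{r,\theta\}}_{\{r,\theta\}}(\text{``The parachute is no longer needed''}).
$$
Building on their logic of data-informed strategies~\cite{jn22ai}, they later added modality $[C]^T_X\phi$~\cite{jn24}. It says that dataset $X$ lets coalition $C$ pick an action which, if $T$ is trusted, is believed to bring about $\phi$. They call such a strategy {\em doxastic}. Their main theorem is the strong completeness of a system for these two modalities. The game built in its proof has infinitely many states and infinitely many actions, and it does not give a decision procedure.

Two features of our story lie outside of that system. First, variable $\theta$ was trustworthy before the parachute opened, but not afterwards. To separate the two moments, Jiang and Naumov suggest modality $[C]^{A,P}_X\phi$, in which dataset $A$ is trusted {\em ex ante} and dataset $P$ is trusted {\em ex post}. They conjecture that their theorem can be adapted to it~\cite[Section 6]{jn24}. Second, no single action lands a spacecraft. The lander has to keep reading its data and reacting until the job is done. They observe that their own missile example would need multi-step games too. We write
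$$
[\text{Lander}]^{\{r,\theta\},\{r,\theta\}}_{\{r,\theta\}}(\text{``The lander is intact''}\U\text{``It has landed softly''}).
$$
In general, $[C]^{A,P}_X(\psi\U\phi)$ says that $X$ informs a doxastic strategy to keep $\psi$ true until $\phi$ is reached. Formula $[C]^{A,P}_X(\psi\W\phi)$ also allows $\psi$ to be kept true forever.

Our strategies have no memory, and their possible outcomes are recomputed from the current data at each step. This reading follows the single-agent know-how logic of Fervari, Herzig, Li, and Wang~\cite{fhlw} and the fixed-point abilities of Bulling and Jamroga~\cite{bj}. Liu and Wang~\cite{lw} extend the former to groups, in a setting where outsiders cannot affect a group's action. Naumov and Tao~\cite{nt17} axiomatise coalition know-how for maintaining a condition. Goranko and van Drimmelen~\cite{gd} axiomatise both kinds of goals under perfect information. None of these systems has trust. Jiang, Naumov, and Zhang~\cite{jnz} add data announcements to trust-based beliefs, but do not consider strategies.

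We strengthen the theorem of~\cite{jn24} in four ways.
\begin{enumerate}
\item We axiomatise multi-step doxastic strategies with separate ex ante and ex post trust (Theorem~\ref{completeness}). The one-step fragment is strongly complete (Theorem~\ref{strong}), which proves the conjecture. Both results hold for deterministic games and, with one more axiom, for deterministic games that never terminate.
\item A non-theorem with $n$ subformulae, $m\ge 1$ of which begin with a strategy modality, fails in a game with $m$ actions and $2^{O(n^3)}$ states. For games that never terminate, the bound $m$ is exact whenever there is an actor (Theorem~\ref{lower}).
\item Validity is EXPTIME-complete for explicitly listed finite datasets and coalitions, provided that there is a data variable (Theorem~\ref{complexity}). This result and the previous one also apply to the original system of~\cite{jn24}.
\item For finite trusted datasets, we axiomatise the extension by statements ``variable $x$ is trustworthy'' (Theorem~\ref{explicit}). With infinitely many actors and variables, our inference rules then require axioms of unbounded size (Theorem~\ref{unbounded}).
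\end{enumerate}

Sections~\ref{games} through~\ref{axioms} give the games, the language, and the axioms. Section~\ref{main section} proves completeness, Section~\ref{complexity section} treats complexity and lower bounds, and Section~\ref{explicit section} adds the trustworthiness statements. Soundness is verified in the appendix.

\section{Games}\label{games}

Fix an infinite set of atomic propositions, a set $V$ of data variables, and a set $\mathcal{A}$ of actors. The last two can have any cardinality. Subsets of $V$ are {\em datasets} and subsets of $\mathcal{A}$ are {\em coalitions}. We use the games of~\cite{jn24}.

\begin{definition}
A game consists of a set $W$ of states, an equivalence relation $\sim_x$ on $W$ for each $x\in V$, a dataset $\mathcal{T}_w$ for each $w\in W$, a nonempty set $\Delta$ of actions, a mechanism $M\subseteq W\times\Delta^{\mathcal{A}}\times W$, and a set $\pi(p)\subseteq W$ for each atomic proposition $p$.

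The game is deterministic (total) if for all $w\in W$ and $\delta\in\Delta^{\mathcal{A}}$ there is at most one (at least one) state $v$ such that $(w,\delta,v)\in M$.
\end{definition}

Relation $\sim_x$ links the states in which $x$ has the same value, and $\mathcal{T}_w$ lists the variables that are trustworthy in $w$. By $w\sim_X u$ we mean that $w\sim_x u$ for all $x\in X$. An {\em index} is a tuple $\alpha=(C,A,P,X)$ of a coalition and three datasets.

\begin{definition}\label{out}
For an index $\alpha=(C,A,P,X)$, a state $w$, and a profile $s\in\Delta^C$, the set $\Out_\alpha(w,s)$ of outcomes consists of all states $v$ such that
$$
w\sim_X u,\qquad A\subseteq\mathcal{T}_u,\qquad (u,\delta,v)\in M,\qquad P\subseteq\mathcal{T}_v
$$
for some state $u$ and some $\delta\in\Delta^{\mathcal{A}}$ extending $s$. We say that $v$ is reached through $u$ and $\delta$.
\end{definition}
This set depends on $w$ only through its $\sim_X$-class.

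\section{Syntax and Semantics}\label{syntax}

The full language is given by the grammar
$$
\phi::=p\mid\neg\phi\mid(\phi\to\phi)\mid\B^T_X\phi\mid[C]^{A,P}_X\phi\mid[C]^{A,P}_X(\phi\U\phi)\mid[C]^{A,P}_X(\phi\W\phi).
$$
Other Boolean connectives and constants are abbreviations. We often write $[\alpha]$ for $[C]^{A,P}_X$, and we let $\Op$ stand for $\U$ or $\W$. A {\em one-step} language omits $\U$ and $\W$. A {\em single-trust} language allows only indices with $A=P$. Imposing neither, either, or both of the restrictions gives four languages. Until Section~\ref{explicit section}, symbol $\Phi$ denotes any one of them. The language of~\cite{jn24} is the one-step single-trust language.

An {\em $\alpha$-strategy} is a function $\mathbf{s}:W\to\Delta^C$ that is constant on each $\sim_X$-class. A {\em run} of $\mathbf{s}$ from $w_0$ is a finite or infinite sequence $w_0,w_1,\dots$ in which $w_{i+1}\in\Out_\alpha(w_i,\mathbf{s}(w_i))$ at every step.

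\begin{definition}\label{sat}
Satisfaction is defined by the usual Boolean clauses and the following ones:
\begin{enumerate}
\item $w\Vdash p$ if $w\in\pi(p)$,
\item $w\Vdash\B^T_X\phi$ if $u\Vdash\phi$ whenever $w\sim_X u$ and $T\subseteq\mathcal{T}_u$,
\item $w\Vdash[\alpha]\phi$ if, for some $s\in\Delta^C$, all states in $\Out_\alpha(w,s)$ satisfy $\phi$,
\item $w\Vdash[\alpha](\psi\W\phi)$ if there is an $\alpha$-strategy such that, in each of its $\phi$-free runs $w,w_1,w_2,\dots$, states $w_1,w_2,\dots$ satisfy $\psi$,
\item $w\Vdash[\alpha](\psi\U\phi)$ if some strategy as in item 4 has no infinite $\phi$-free run from $w$.
\end{enumerate}
Here a run $w,w_1,w_2,\dots$ is $\phi$-free if none of $w_1,w_2,\dots$ satisfies $\phi$.
\end{definition}

Items 1 through 3 are those of~\cite{jn24}. An actual play of a strategy is a run as long as $A$ is trustworthy before each transition and $P$ after it. A run may also pass to an indistinguishable state between transitions, because the coalition sees only the current data. As in item 3, the absence of an outcome does not count as a failure.

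Let $\|\phi\|$ be the set of states that satisfy $\phi$. The next lemma is proved in the appendix.

\begin{lemma}\label{fixed}
Sets $\|[\alpha](\psi\U\phi)\|$ and $\|[\alpha](\psi\W\phi)\|$ are, respectively, the least and the greatest fixed point of the monotone operator
$$
\Gamma(Z)=\{w\mid \Out_\alpha(w,s)\subseteq\|\phi\|\cup(\|\psi\|\cap Z)\text{ for some }s\in\Delta^C\}.
$$
\end{lemma}

\section{Axioms}\label{axioms}

The system for $\Phi$ has as axioms the propositional tautologies and those instances of the schemes below that belong to $\Phi$.
\begin{enumerate}
\item Truth: $\B^\e_X\phi\to\phi$,
\item Negative Introspection: $\neg\B^T_X\phi\to\B^\e_X\neg\B^T_X\phi$,
\item Distributivity: $\B^T_X(\phi\to\psi)\to(\B^T_X\phi\to\B^T_X\psi)$,
\item Trust: $\B^T_X(\B^T_Y\phi\to\phi)$,
\item Monotonicity: $\B^T_X\phi\to\B^{T'}_{X'}\phi$ and $[C]^{A,P}_X\phi\to[C']^{A',P'}_{X'}\phi$, where each primed set includes the corresponding unprimed one,
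\item Cooperation: $[C]^{A,P}_X(\phi\to\psi)\to([D]^{A,P}_X\phi\to[C\cup D]^{A,P}_X\psi)$, where $C\cap D=\e$,
\item Strategic Introspection: $[C]^{A,P}_X\phi\leftrightarrow\B^A_X[C]^{A,P}_X\phi$,
\item Belief in Unavoidability: $\B^A_X[\e]^{A,P}_Y\phi\to[\e]^{A,P}_X\phi$,
\item Public Belief: $\B^P_\e\phi\to[\e]^{A,P}_\e\phi$,
\item Fixed Point: $[\alpha](\psi\Op\phi)\leftrightarrow[\alpha]\big(\phi\vee(\psi\wedge[\alpha](\psi\Op\phi))\big)$.
\end{enumerate}
The inference rules are Modus Ponens and the Necessitation, Induction, and Coinduction rules
$$
\frac{\phi}{\B^\e_\e\phi}\qquad\qquad
\frac{[\alpha](\phi\vee(\psi\wedge\chi))\to\chi}{[\alpha](\psi\U\phi)\to\chi}\qquad\qquad
\frac{\chi\to[\alpha](\phi\vee(\psi\wedge\chi))}{\chi\to[\alpha](\psi\W\phi)}.
$$
The last two are absent if $\Phi$ is one-step. For the one-step single-trust language, this is exactly the system of~\cite{jn24}. The Fixed Point axiom and the last two rules follow the pattern of~\cite{gd}. To reason about total games, one can add
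\begin{enumerate}
\item[11.] Totality: $[C]^{A,\e}_X\bot\to\B^A_X\bot$.
\end{enumerate}
We treat the systems with and without this axiom together, and call the former the {\em total case}.

Notation $\vdash\phi$ means that $\phi$ is a theorem. Notation $F\vdash\phi$ means that $\phi$ follows from $F$ and the theorems by Modus Ponens alone. Set $F$ is consistent if $F\nvdash\bot$. The deduction theorem and Lindenbaum's lemma hold for the usual reasons.

\begin{theorem}[soundness]\label{soundness}
Every theorem is satisfied in all states of all games (in the total case, of all total games).
\end{theorem}

Three syntactic facts will be needed.

\begin{lemma}\label{normal}
Let $\phi_1,\dots,\phi_k\vdash\psi$, where $k\ge 0$. Then $\B^T_X\phi_1,\dots,\B^T_X\phi_k\vdash\B^T_X\psi$. Also, for any pairwise disjoint, possibly empty, coalitions $D_1,\dots,D_k\subseteq C$,
$$
[D_1]^{A,P}_X\phi_1,\dots,[D_k]^{A,P}_X\phi_k\vdash[C]^{A,P}_X\psi.
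$$
\end{lemma}
\begin{proof}
Formula $\chi=\phi_1\to(\dots\to(\phi_k\to\psi))$ is a theorem. By Necessitation and Monotonicity, so are $\B^T_X\chi$ and $\B^P_\e\chi$. The first claim follows by $k$ uses of Distributivity. By Public Belief and Monotonicity, $\vdash[\e]^{A,P}_X\chi$. The second claim follows by $k$ uses of Cooperation and one of Monotonicity.
\end{proof}

A {\em strategy formula} is one of the form $[\alpha]\phi$ or $[\alpha](\psi\Op\phi)$. We denote the index of a strategy formula $\sigma$ by $\alpha_\sigma=(C_\sigma,A_\sigma,P_\sigma,X_\sigma)$. A {\em modal formula} is a strategy formula or a belief formula $\sigma=\B^T_X\phi$, for which we put $X_\sigma=X$.

\begin{lemma}\label{introspection}
If $\sigma$ is a modal formula and $X_\sigma\subseteq X$, then $\vdash\sigma\to\B^T_X\sigma$ and $\vdash\neg\sigma\to\B^T_X\neg\sigma$.
\end{lemma}
\begin{proof}
Lemma 1 of~\cite{jn24} derives $\B^Q_Y\phi\to\B^\e_Y\B^Q_Y\phi$ from axioms 1, 2, 3, and 5 by Modus Ponens and Necessitation. Together with Negative Introspection and Monotonicity, this covers belief formulae. By Fixed Point and Strategic Introspection, a strategy formula is provably equivalent to a belief formula with the same subscript. Lemma~\ref{normal} allows one to be replaced by the other under $\B^T_X$.
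\end{proof}

Call a formula $\sigma=[\alpha](\psi\Op\phi)$ {\em recursive}, unless $\Op$ is $\U$ and $X_\sigma=\e$. The {\em goal} of a recursive formula is $g(\sigma)=\phi\vee(\psi\wedge\sigma)$. The goal of any other strategy formula $[\alpha]\phi$ or $[\alpha](\psi\U\phi)$ is $g(\sigma)=\phi$.

\begin{lemma}\label{goal}
$\vdash\sigma\leftrightarrow[\alpha_\sigma]g(\sigma)$ for each strategy formula $\sigma$.
\end{lemma}
\begin{proof}
By Fixed Point, only the case of $\sigma=[\alpha](\psi\U\phi)$ with $\alpha=(C,A,P,\e)$ needs an argument. Let $\chi=[\alpha]\phi$. Then $\vdash\chi\to\sigma$ by Lemma~\ref{normal} and Fixed Point. Lemma~\ref{introspection} and Public Belief give $\vdash\neg\chi\to[\e]^{A,P}_\e\neg\chi$. Since $\neg\chi,\phi\vee(\psi\wedge\chi)\vdash\phi$, Lemma~\ref{normal} yields $\neg\chi,[\alpha](\phi\vee(\psi\wedge\chi))\vdash\chi$. Hence $\vdash[\alpha](\phi\vee(\psi\wedge\chi))\to\chi$. Therefore, $\vdash\sigma\to\chi$ by the Induction rule.
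\end{proof}

\section{Completeness}\label{main section}

We first describe, in a structure called a blueprint, what a game has to provide. Next, we obtain a blueprint from the axioms. Then we turn an arbitrary blueprint into a game.

Fix a set $\Sigma\subseteq\Phi$ closed under subformulae. We assume that $\Sigma$ is finite or $\Phi$ is one-step.

\subsection{Blueprints}

\begin{definition}\label{type}
A type $t$ is a pair of a dataset $T(t)$ and a set $F(t)\subseteq\Sigma$ such that
\begin{enumerate}
\item $T(t)$ is empty or is one of the datasets that occur as superscripts in $\Sigma$,
\item membership in $F(t)$ respects the truth tables of $\neg$ and $\to$ on $\Sigma$,
\item if $\B^Q_X\phi\in F(t)$ and $Q\subseteq T(t)$, then $\phi\in F(t)$.
\end{enumerate}
\end{definition}

A type gives a truth value to each Boolean combination $\chi$ of formulae in $\Sigma$. We write $t\models\chi$ if that value is true. We write $t\approx_X t'$ if $F(t)$ and $F(t')$ contain the same modal formulae $\sigma$ with $X_\sigma\subseteq X$. The same notation applies to maximal consistent subsets of $\Phi$.

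A {\em ballot} of $t$ is a set $J\subseteq F(t)$ of strategy formulae whose coalitions are nonempty and pairwise disjoint. Informally, it lists the strategies that are being used. Ballot $J$ {\em calls} a strategy formula $\rho$ if $\rho\in J$ or $C_\rho=\e$. Formula $\rho$ {\em binds} a triple $(t',J,t'')$ if
$$
\rho\in F(t'),\qquad J\text{ calls }\rho,\qquad A_\rho\subseteq T(t'),\qquad P_\rho\subseteq T(t'').
$$
The triple is {\em legal} if $t'\approx_\e t''$ and $t''\models g(\rho)$ for each formula $\rho$ that binds it.

\begin{definition}\label{challenge}
The challenges to a type $t$, their scopes, and their answers are as follows.
\begin{enumerate}
\item A belief challenge is a formula $\B^T_X\phi\in\Sigma\setminus F(t)$. Its scope is $X$. An answer is a type $t'\approx_X t$ such that $T\subseteq T(t')$ and $\phi\notin F(t')$.
\item A strategy challenge is a pair $(\sigma,J)$, where $\sigma\in\Sigma\setminus F(t)$ is a strategy formula with index $(C,A,P,X)$ and $J$ is a ballot of $t$ such that $C_\rho\subseteq C$ and $X_\rho\subseteq X$ for all $\rho\in J$. Its scope is $X$. An answer is a pair of types $(t',t'')$ such that $t'\approx_X t$, $A\subseteq T(t')$, $P\subseteq T(t'')$, triple $(t',J,t'')$ is legal, and $t''\not\models g(\sigma)$.
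\item In the total case only, each ballot $J$ of $t$ is a totality challenge. Its scope is $V$. An answer is a pair $(t',t'')$ such that $t'=t$ and $(t',J,t'')$ is legal.
\end{enumerate}
\end{definition}

Next, we make sure that no goal is put off forever. A recursive formula $\rho=[\alpha](\psi\Op\phi)$ is {\em pending} in $t$ if it is a $\U$-formula in $F(t)$ or a $\W$-formula in $\Sigma\setminus F(t)$. It is {\em unsettled} in $t$ if $t\models\psi\wedge\neg\phi$. An answer to a challenge to $t$ with scope $X$
\begin{itemize}
\item {\em carries} $\rho$ if $\rho$ is pending in $t$ and $X_\rho\subseteq X$;
\item {\em postpones} $\rho$ if it carries $\rho$, it is a pair $(t',t'')$ with $\rho$ unsettled in $t''$, and either $\rho$ is a $\U$-formula that binds $(t',J,t'')$ or $\rho$ is a $\W$-formula and the challenge is $(\rho,J)$;
\item is {\em $(\rho,Y,Z)$-safe}, for sets of types $Y$ and $Z$, if $t'\in Y$ in case it carries $\rho$ and $t''\in Z$ in case it postpones $\rho$.
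\end{itemize}

Let $S$ be a set of types. An answer is {\em in $S$} if its types are. For recursive $\rho\in\Sigma$, put $Z^\rho_0=\e$. Let $Z^\rho_{l+1}$ be the largest set $Y\subseteq S$ such that, for each $t\in Y$, formula $\rho$ is pending in $t$ and every challenge to $t$ has a $(\rho,Y,Z^\rho_l)$-safe answer in $S$. A largest such set exists because the property is preserved by unions. By induction on $l$, set $Z^\rho_l$ is monotone in $l$ and in $S$. Recursive formulae occur only if $\Sigma$ is finite, so the chain is constant from $l=|S|$ on.

\begin{definition}\label{blueprint}
Set $S$ is a blueprint if, for each $t\in S$,
\begin{enumerate}
\item every challenge to $t$ has an answer in $S$, and
\item $t\in Z^\rho_{|S|}$ for every recursive formula $\rho$ pending in $t$.
\end{enumerate}
\end{definition}

\subsection{Canonical Blueprint}

Below, $E$, $E'$, and $E''$ denote maximal consistent subsets of $\Phi$. Set $E$ {\em realises} type $t$ if $E\cap\Sigma=F(t)$ and $\neg\B^{T(t)}_V\bot\in E$. By the Truth axiom, each $E$ realises the type $(\e,E\cap\Sigma)$. Let $E^T_X=\{\chi\mid\B^T_X\chi\in E\}$. By Lemma~\ref{normal}, this set is closed under $\vdash$.

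\begin{lemma}\label{base}
If $E^T_X\subseteq E'$, then $E'\approx_X E$. If, in addition, $T$ is empty or is a superscript in $\Sigma$, then $(T,E'\cap\Sigma)$ is a type realised by $E'$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{introspection}. By Trust and Monotonicity, $E^T_X$ contains all formulae $\B^Q_Y\chi\to\chi$ with $Q\subseteq T$. This gives item 3 of Definition~\ref{type} and $\neg\B^T_V\bot\in E'$.
\end{proof}

A {\em sharpening} for $E$ assigns a formula $h(\sigma)\in\Phi$ to each strategy formula $\sigma\in\Sigma$ so that
\begin{itemize}
\item if $\sigma\in E$, then $[\alpha_\sigma]h(\sigma)\in E$ and $\vdash h(\sigma)\to g(\sigma)$;
\item if $\sigma\notin E$, then $[\alpha_\sigma]h(\sigma)\notin E$ and $\vdash g(\sigma)\to h(\sigma)$.
\end{itemize}
By Lemma~\ref{goal}, function $g$ is always a sharpening. The next lemma does the work of the harmony construction of~\cite{nt18,jn24}. Its proof chooses the end of a transition before the beginning.

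\begin{lemma}\label{answer}
Let $E$ realise $t$ and let $h$ be a sharpening for $E$. Each challenge to $t$ with scope $X$ has an answer in which $t'$ is realised by some $E'\approx_X E$ and $t''$, if present, is realised by some $E''$ such that
\begin{enumerate}
\item $h(\rho)\in E''$ whenever $\rho$ binds $(t',J,t'')$ and $X_\rho\subseteq X$,
\item $h(\sigma)\notin E''$ if the challenge is a strategy challenge $(\sigma,J)$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\em Case I: belief challenge $\B^T_X\phi$.} Since $\phi\notin E^T_X$, set $E^T_X\cup\{\neg\phi\}$ extends to some $E'$. By Lemma~\ref{base}, type $(T,E'\cap\Sigma)$ is a required answer.

\smallskip\noindent{\em Case II: strategy challenge $(\sigma,J)$, where $\alpha_\sigma=(C,A,P,X)$.} Write $\Box_Y$ for $[\e]^{A,P}_Y$. Let $R$ be the set of all $\rho\in F(t)$ called by $J$ such that $A_\rho\subseteq A$, $P_\rho\subseteq P$, and $X_\rho\subseteq X$. By Monotonicity, $[C_\rho]^{A,P}_X h(\rho)\in E$ for each $\rho\in R$. The coalitions of these formulae are pairwise disjoint subsets of $C$. Thus, the set
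$$
\{\neg h(\sigma)\}\cup\{h(\rho)\mid\rho\in R\}\cup\{\chi\mid\Box_X\chi\in E\}
$$
is consistent, because otherwise Lemma~\ref{normal} would give $[\alpha_\sigma]h(\sigma)\in E$. Extend it to $E''$. By Public Belief and Monotonicity, $E^P_\e\subseteq E''$.

Next, suppose that the set
\begin{equation}\label{source}
E^A_X\cup\{\neg\Box_V\chi\mid\chi\notin E''\}
\end{equation}
is inconsistent. Then $E^A_X\vdash\Box_V\chi_1\vee\dots\vee\Box_V\chi_k$ for some $k\ge0$ and $\chi_1,\dots,\chi_k\notin E''$. Put $\chi=\chi_1\vee\dots\vee\chi_k$, so that $\chi\notin E''$. By Lemma~\ref{normal}, $E^A_X\vdash\Box_V\chi$, and so $\B^A_X\Box_V\chi\in E$. Hence, $\Box_X\chi\in E$ by Belief in Unavoidability. Then $\chi\in E''$, a contradiction. Therefore, set (\ref{source}) extends to some $E'$.

By Lemma~\ref{base}, sets $E'$ and $E''$ realise types $t'=(A,E'\cap\Sigma)$ and $t''=(P,E''\cap\Sigma)$, and $E'\approx_X E\approx_\e E''$. Since $h(\sigma)\notin E''$, we have $t''\not\models g(\sigma)$. Let $\rho$ bind $(t',J,t'')$. If $X_\rho\subseteq X$, then $\rho\in R$, so $E''$ contains $h(\rho)$ and thus $g(\rho)$. Otherwise, $\rho\notin J$, so $C_\rho=\e$. Then $\Box_V g(\rho)\in E'$ by Lemma~\ref{goal} and Monotonicity, and $g(\rho)\in E''$ because $E'$ includes set (\ref{source}). Thus, the triple is legal.

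\smallskip\noindent{\em Case III: totality challenge $J$.} Let $R$ be the set of all $\rho\in F(t)$ called by $J$ such that $A_\rho\subseteq T(t)$ and $P_\rho=\e$. Suppose that $E^\e_\e\cup\{h(\rho)\mid\rho\in R_0\}\vdash\bot$ for a finite set $R_0\subseteq R$. Let $Q=\bigcup_{\rho\in R_0}A_\rho$. Note that $Q=\e$ if $\Phi$ is single-trust. By Public Belief, Monotonicity, and Lemma~\ref{normal}, we have $[\mathcal{A}]^{Q,\e}_V\bot\in E$. Hence, $\B^Q_V\bot\in E$ by Totality. Then $\B^{T(t)}_V\bot\in E$ by Monotonicity, although $E$ realises $t$.

Thus, $E^\e_\e\cup\{h(\rho)\mid\rho\in R\}$ extends to some $E''$. Take $E'=E$ and $t''=(\e,E''\cap\Sigma)$. Then $t''\approx_\e t$ by Lemma~\ref{base}, and the formulae that bind $(t,J,t'')$ are exactly those in $R$.
\end{proof}

\begin{lemma}\label{canonical}
The set $S$ of all realised types is a blueprint.
\end{lemma}
\begin{proof}
Item 1 of Definition~\ref{blueprint} is Lemma~\ref{answer} with $h=g$. For item 2, fix a recursive formula $\rho=[\alpha](\psi\Op\phi)\in\Sigma$ and let $Z=Z^\rho_{|S|}$. Because $\Sigma$ is finite, for each type $t$ there is a conjunction $\hat t$ such that $E$ realises $t$ iff $\hat t\in E$. Define
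$$
\begin{array}{lll}
\eta=\rho, & f(\chi)=[\alpha](\phi\vee(\psi\wedge\chi)), & \text{if $\Op$ is $\U$},\\[1mm]
\eta=\neg\rho, & f(\chi)=\neg[\alpha](\phi\vee(\psi\wedge\neg\chi)), & \text{if $\Op$ is $\W$},
\end{array}
$$
and let $\zeta=\eta\wedge\bigwedge_{t\in S\setminus Z}\neg\hat t$. Since $\vdash\zeta\to\eta$, Lemma~\ref{normal} and Fixed Point give
\begin{equation}\label{feta}
\vdash f(\zeta)\to\eta.
\end{equation}
Let $Y$ be the set of types realised by sets that contain $f(\zeta)$. We claim that $Y\subseteq Z$.

Consider $t\in Y$ realised by $E\ni f(\zeta)$. By (\ref{feta}), formula $\rho$ is pending in $t$. Let $h(\rho)$ be the formula that follows $[\alpha]$ in $f(\zeta)$, and let $h$ agree with $g$ elsewhere. This is a sharpening for $E$ because $\vdash\zeta\to\eta$. Given a challenge to $t$, take the answer from Lemma~\ref{answer}. If it carries $\rho$, then $E'\approx_{X_\rho}E$. Hence, $f(\zeta)\in E'$ and $t'\in Y$. If it postpones $\rho$, then $\psi\in E''$ and $\phi\notin E''$. Hence, $\zeta\in E''$, by item 1 of Lemma~\ref{answer} if $\Op$ is $\U$ and by item 2 if $\Op$ is $\W$. Since $E''$ realises $t''$, it follows that $t''\in Z$. So the answer is $(\rho,Y,Z)$-safe. Therefore, $Y\subseteq Z^\rho_{|S|+1}=Z$.

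By the claim and (\ref{feta}), each maximal consistent set that contains $f(\zeta)$ contains $\zeta$. Thus, $\vdash f(\zeta)\to\zeta$. Then $\vdash\eta\to\zeta$, by the Induction rule if $\Op$ is $\U$ and by the Coinduction rule and contraposition if $\Op$ is $\W$. Finally, let $\rho$ be pending in $t\in S$. A set that realises $t$ contains $\hat t$ and $\eta$, and thus $\zeta$. Therefore, $t\in Z$.
\end{proof}

\subsection{Canonical Game}\label{game section}

Fix any blueprint $S$ and any type $t_0\in S$. We first merge the chains $Z^\rho_l$ by attending to the recursive formulae in turn, a device familiar from temporal logic~\cite{eh,gd}.

Let $\rho_0,\dots,\rho_{k-1}$ be the recursive formulae in $\Sigma$. A {\em node} is a pair $(t,i)$, where $t\in S$, $t\approx_\e t_0$, and $i$ is a residue modulo $k$. If $k=0$, then a node is just such a type $t$, and there are no ranks or counters below. Let $\ell_i(t)$ be the least $l$ such that $t\in Z^{\rho_i}_l$, or $0$ if $\rho_i$ is not pending in $t$. The {\em rank} of $\rho_j$ at a node is
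$$
r_{\rho_j}(t,i)=((j-i)\bmod k)\cdot(|S|+1)+\ell_i(t).
$$
All ranks are less than $\lambda=k(|S|+1)$.

\begin{lemma}\label{schedule}
Each challenge to the type of a node $\nu$ has an answer formed by the types of nodes $\nu'$ and, if the answer is a pair, $\nu''$ such that $r_\rho(\nu')\le r_\rho(\nu)$ for each $\rho$ that it carries and $r_\rho(\nu'')<r_\rho(\nu)$ for each $\rho$ that it postpones.
\end{lemma}
\begin{proof}
The types of any answer are $\approx_\e$-equivalent to $t_0$, so the case $k=0$ is immediate. Let $\nu=(t,i)$. If $\rho_i$ is pending in $t$, take a $(\rho_i,Z^{\rho_i}_l,Z^{\rho_i}_{l-1})$-safe answer in $S$, where $l=\ell_i(t)$. Otherwise, take any answer in $S$. Let $\nu'$ be $(t',i)$ if the answer carries $\rho_i$ and $(t',i+1)$ if not. Let $\nu''$ be $(t'',i)$ if it postpones $\rho_i$ and $(t'',i+1)$ if not.

Suppose that the answer postpones $\rho_j$. If it also postpones $\rho_i$, then the first summand of the rank is unchanged and $\ell_i(t'')<\ell_i(t)$. If not, then $j\ne i$, so the first summand drops by $|S|+1$, while the second grows by at most $|S|$. The argument for a carried formula is the same, with $\ell_i(t')\le\ell_i(t)$ in the first case.
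\end{proof}

As in~\cite{nt18,jn24}, the actors vote for formulae. There, a vote is signed with a state of an infinite tree. Here, each true strategy formula has a {\em key}, and one votes for the formula by playing its key. If $\Sigma$ is finite and has $m$ strategy formulae, let $\Delta$ have $\max(m,1)$ elements. If $\Sigma$ is infinite, let $\Delta$ have cardinality greater than that of $\Sigma$.

\begin{lemma}\label{keys}
Let $R\subseteq R'$ be sets of strategy formulae from $\Sigma$. Each injection $R\to\Delta$ extends to an injection $R'\to\Delta$. If $R'$ misses some strategy formula of $\Sigma$ and at most one action is forbidden for each formula in $R'\setminus R$, then some such extension avoids the forbidden values and is not onto.
\end{lemma}
\begin{proof}
Assign the values one by one, by transfinite recursion if needed. If $\Sigma$ is infinite, then infinitely many actions are always unused. If it is finite, then $|R'|\le m$. Under the extra assumption, $|R'|\le m-1$, so at least two actions are unused before each step and at least one at the end.
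\end{proof}

Fix an injection $\kappa_0$ into $\Delta$ from the strategy formulae in $F(t_0)$ that have the empty subscript.

\begin{definition}
A configuration consists of a node $\nu$, an injection $\kappa\supseteq\kappa_0$ that assigns keys in $\Delta$ to the strategy formulae in $F(t)$, where $t$ is the type of $\nu$, and an integer counter $c(\rho)$ with $r_\rho(\nu)\le c(\rho)\le\lambda$ for each recursive $\U$-formula $\rho\in F(t)$.

The secret of a modal formula $\sigma\in\Sigma$ in this configuration consists of its truth value in $t$, together with its key and its counter if it has them.
\end{definition}

A formula with the empty subscript has the same secret in all configurations, because it has no counter. The secret of any other formula $\sigma$ should be revealed by dataset $X_\sigma$ and hidden from subscripts that do not include $X_\sigma$. We achieve this by additive secret sharing. Similar sums have been used to turn distributed-knowledge relations into true intersections, see for example~\cite{bdl}. Here they also hide the keys and the counters.

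Identify the possible secrets with distinct elements of an abelian group $\mathbb{G}$. If $\Sigma$ is finite, take the smallest cyclic group that is large enough. For each modal formula $\sigma\in\Sigma$, form a set $H_\sigma\subseteq X_\sigma$ of {\em holders} as follows. For each dataset $X$ that is empty or is a subscript in $\Sigma$, put into $H_\sigma$ one element of $X_\sigma\setminus X$, if there is any.

\begin{definition}\label{state}
A state consists of a configuration, one more node, called preferred, and shares $z(\sigma,x)\in\mathbb{G}$ for all modal $\sigma\in\Sigma$ and $x\in H_\sigma$. For each $\sigma$ with $X_\sigma\ne\e$, only finitely many of its shares are nonzero, and their sum is the secret of $\sigma$.
\end{definition}

We write $\nu_w$, $t_w$, $\kappa_w$, $c_w$, and $z_w$ for the node, type, keys, counters, and shares of state $w$, and $F(w)$ for $F(t_w)$. Let
\begin{itemize}
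\item $w\sim_x u$ if $z_w(\sigma,x)=z_u(\sigma,x)$ for all $\sigma$ such that $x\in H_\sigma$,
\item $\mathcal{T}_w=T(t_w)$ and $\pi(p)=\{w\mid p\in F(w)\}$.
\end{itemize}

For each node $\mu$, fix a state $\bar\mu$ whose node is $\mu$ and whose counters are $c(\rho)=r_\rho(\mu)$. To get one, extend $\kappa_0$ by Lemma~\ref{keys} and give each secret that must be shared to a single holder.

For a state $w$ and $\delta\in\Delta^{\mathcal{A}}$, let $J(w,\delta)$ be the set of strategy formulae $\rho\in F(w)$ such that $C_\rho\ne\e$ and $\delta(a)=\kappa_w(\rho)$ for all $a\in C_\rho$. It is a ballot because $\kappa_w$ is injective.

\begin{definition}\label{mechanism}
A node $\mu$ of type $t''$ is admissible for $(w,\delta)$ if the triple $(t_w,J(w,\delta),t'')$ is legal and $r_\rho(\mu)<c_w(\rho)$ for each recursive $\U$-formula $\rho$ that binds this triple and is unsettled in $t''$.

If the preferred node of $w$ is admissible, let $\mu$ be that node. Otherwise, choose any admissible node $\mu$. The only transition from $w$ under $\delta$ leads to $\bar\mu$. If no node is admissible, there is no transition.
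\end{definition}

\begin{lemma}\label{total}
The game is deterministic. In the total case, it is also total.
\end{lemma}
\begin{proof}
The first claim holds by definition. For the second, apply Lemma~\ref{schedule} to node $\nu_w$ and the totality challenge $J(w,\delta)$. The resulting triple is legal. Each recursive $\U$-formula $\rho$ that binds it and is unsettled in $t''$ is postponed, so $r_\rho(\nu'')<r_\rho(\nu_w)\le c_w(\rho)$. Thus, $\nu''$ is admissible.
\end{proof}

\subsection{Properties of the belief modality}

\begin{lemma}\label{reveal}
If $w\sim_{X_\sigma}u$, then modal formula $\sigma\in\Sigma$ has the same secret in $w$ and $u$.
\end{lemma}
\begin{proof}
If $X_\sigma=\e$, the secret is the same in all states. Otherwise, it is the sum of the shares of $\sigma$, and these coincide because $H_\sigma\subseteq X_\sigma$.
\end{proof}

\begin{lemma}\label{hide}
Let $\nu'$ be given by Lemma~\ref{schedule} for node $\nu_w$ and a belief or strategy challenge with scope $X$. Let $\kappa'$ be an injective assignment of keys for $\nu'$ that agrees with $\kappa_w$ on the formulae whose subscripts are included in $X$. For any node $\mu$, there is a state $u\sim_X w$ with node $\nu'$, keys $\kappa'$, and preferred node $\mu$, whose counters are $c_u(\rho)=c_w(\rho)$ if $X_\rho\subseteq X$ and $c_u(\rho)=\lambda$ otherwise.
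\end{lemma}
\begin{proof}
Let $t'\approx_X t_w$ be the type of $\nu'$. A recursive $\U$-formula $\rho\in F(t')$ with $X_\rho\subseteq X$ belongs to $F(w)$ and is carried. Hence, $r_\rho(\nu')\le r_\rho(\nu_w)\le c_w(\rho)$. So the stated data form a configuration. If $X_\sigma\subseteq X$, then $\sigma$ has the same secret in it as in $w$, and we keep the shares of $\sigma$. Otherwise, $\sigma$ has a holder outside of $X$, and we change only that holder's share to get the required sum. No share held by a variable in $X$ changes, so $u\sim_X w$.
\end{proof}

\begin{lemma}\label{belief}
A formula $\B^T_X\phi\in\Sigma$ belongs to $F(w)$ iff $\phi\in F(u)$ for all states $u\sim_X w$ with $T\subseteq\mathcal{T}_u$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$: Use Lemma~\ref{reveal} and item 3 of Definition~\ref{type}. $(\Leftarrow)$: If the formula is not in $F(w)$, then it is a challenge to $t_w$. Take $\nu'$ from Lemma~\ref{schedule}, keys from Lemma~\ref{keys}, and $u$ from Lemma~\ref{hide}. Then $u\sim_X w$, $T\subseteq\mathcal{T}_u$, and $\phi\notin F(u)$.
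\end{proof}

\subsection{Properties of the doxastic strategy modalities}

In this subsection, $\sigma\in\Sigma$ is a strategy formula with index $\alpha=(C,A,P,X)$.

\begin{lemma}\label{positive}
If $\sigma\in F(w)$, then there is $s\in\Delta^C$ such that $t_v\models g(\sigma)$ for each $v\in\Out_\alpha(w,s)$. Moreover, if $\sigma$ is a recursive $\U$-formula unsettled in $t_v$, then $\sigma\in F(v)$ and $c_v(\sigma)<c_w(\sigma)$.
\end{lemma}
\begin{proof}
Let all members of $C$ play $\kappa_w(\sigma)$. Suppose that outcome $v$ is reached through $u$ and $\delta$. Then $v=\bar\mu$ for a node $\mu$ admissible for $(u,\delta)$. By Lemma~\ref{reveal}, formula $\sigma$ belongs to $F(u)$ and has the same key and counter in $u$ as in $w$. So $J(u,\delta)$ calls $\sigma$. Since $A\subseteq\mathcal{T}_u$ and $P\subseteq\mathcal{T}_v$, formula $\sigma$ binds $(t_u,J(u,\delta),t_v)$. Hence, $t_v\models g(\sigma)$. Under the additional assumption, this gives $\sigma\in F(v)$, and $c_v(\sigma)=r_\sigma(\mu)<c_u(\sigma)=c_w(\sigma)$.
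\end{proof}

\begin{lemma}\label{negative}
If $\sigma\notin F(w)$, then for each $s\in\Delta^C$ there is $v\in\Out_\alpha(w,s)$ such that $t_v\not\models g(\sigma)$. Moreover, if $\sigma$ is a $\W$-formula unsettled in $t_v$, then $r_\sigma(\nu_v)<r_\sigma(\nu_w)$.
\end{lemma}
\begin{proof}
Let $J$ be the set of strategy formulae $\rho\in F(w)$ such that $\e\ne C_\rho\subseteq C$, $X_\rho\subseteq X$, and $s(a)=\kappa_w(\rho)$ for all $a\in C_\rho$. Then $(\sigma,J)$ is a challenge to $t_w$. Let nodes $\nu'$ and $\nu''$, of types $t'$ and $t''$, be given by Lemma~\ref{schedule}.

We choose keys $\kappa'$ for $\nu'$. Formulae $\rho\in F(t')$ with $X_\rho\subseteq X$ keep their keys from $w$. For every other strategy formula $\rho\in F(t')$ with $\e\ne C_\rho\subseteq C$, pick $a_\rho\in C_\rho$ and forbid the key $s(a_\rho)$. Note that $\sigma\notin F(t')$ because $t'\approx_X t_w$. By Lemma~\ref{keys}, there is an injection $\kappa'$ that meets these requirements and leaves some action $d$ unused. Take the state $u\sim_X w$ of Lemma~\ref{hide} with preferred node $\nu''$. Extend $s$ to $\delta$ by letting all actors outside of $C$ play $d$.

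We have $J\subseteq J(u,\delta)$ because the formulae in $J$ keep their keys. Conversely, let $\rho\in J(u,\delta)$. Since $d$ is not a key, $C_\rho\subseteq C$. If $X_\rho\not\subseteq X$, then $a_\rho$ would not be playing the key of $\rho$. Hence, $X_\rho\subseteq X$ and $\rho\in J$. Thus, $J(u,\delta)=J$.

Node $\nu''$ is admissible for $(u,\delta)$. Indeed, $(t',J,t'')$ is legal. Let a recursive $\U$-formula $\rho$ bind it and be unsettled in $t''$. If $X_\rho\subseteq X$, then $\rho$ is postponed, so $r_\rho(\nu'')<r_\rho(\nu_w)\le c_w(\rho)=c_u(\rho)$. Otherwise, $r_\rho(\nu'')<\lambda=c_u(\rho)$.

Therefore, $\delta$ takes $u$ to $v=\overline{\nu''}$. By item 2 of Definition~\ref{challenge}, $v\in\Out_\alpha(w,s)$ and $t_v\not\models g(\sigma)$. If $\sigma$ is a $\W$-formula unsettled in $t_v$, then it is postponed, and the inequality holds by Lemma~\ref{schedule}.
\end{proof}

\subsection{Final Steps}

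\begin{lemma}\label{truth}
$w\Vdash\sigma$ iff $\sigma\in F(w)$, for each state $w$ and each formula $\sigma\in\Sigma$.
\end{lemma}
\begin{proof}
We use induction on $\sigma$. The atomic and Boolean cases are immediate, and the belief case is Lemma~\ref{belief}. Let $\sigma$ be a strategy formula with index $\alpha$ and let $Z=\{w\mid\sigma\in F(w)\}$. If $\sigma$ is not recursive, then $g(\sigma)$ is its proper subformula. Hence, $Z=\|[\alpha]g(\sigma)\|$ by Lemmas~\ref{positive} and~\ref{negative} and the induction hypothesis. This set is $\|\sigma\|$ by Lemma~\ref{goal} and soundness.

Let $\sigma=[\alpha](\psi\Op\phi)$ be recursive. By the induction hypothesis, $t_v\models g(\sigma)$ iff $v\in\|\phi\|\cup(\|\psi\|\cap Z)$. Thus, Lemmas~\ref{positive} and~\ref{negative} show that $Z$ is a fixed point of the operator $\Gamma$ of Lemma~\ref{fixed}.

\smallskip\noindent{\em Case I: $\Op$ is $\U$.} Then $\|\sigma\|\subseteq Z$. Suppose that $Z\setminus\|\sigma\|$ is nonempty, and choose $w$ in it with the least counter $c_w(\sigma)$. Each outcome of the profile from Lemma~\ref{positive} either satisfies $\phi$ or belongs to $\|\psi\|\cap Z$ and has a smaller counter. In the latter case, it belongs to $\|\sigma\|$ by the choice of $w$. Hence, $w\in\Gamma(\|\sigma\|)=\|\sigma\|$, a contradiction.

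\smallskip\noindent{\em Case II: $\Op$ is $\W$.} Then $Z\subseteq\|\sigma\|$. Suppose that $\|\sigma\|\setminus Z$ is nonempty, and choose $w$ in it with the least rank $r_\sigma(\nu_w)$. Let $s$ witness $w\in\Gamma(\|\sigma\|)$, and take the outcome $v$ from Lemma~\ref{negative}. Since $t_v\not\models g(\sigma)$, we have $v\nVdash\phi$. So $v\in\|\psi\|\cap\|\sigma\|$ by the choice of $s$. Then $v\notin Z$, again because $t_v\not\models g(\sigma)$. Formula $\sigma$ is unsettled in $t_v$, so $v$ has a smaller rank than $w$, a contradiction.
\end{proof}

\begin{theorem}[completeness]\label{completeness}
Let $\Phi$ be any of the four languages. Let $\phi\in\Phi$ have $n$ subformulae, of which $m$ are strategy formulae. If $\nvdash\phi$, then $\phi$ is false in a state of a deterministic game with $\max(m,1)$ actions and $2^{O(n^3)}$ states. In the total case, this game is total.
\end{theorem}
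\begin{proof}
Let $\Sigma$ be the set of subformulae of $\phi$. Extend $\{\neg\phi\}$ to a maximal consistent set, and let $t_0$ be a type that it realises. Build the game from $t_0$ and the blueprint of Lemma~\ref{canonical}. By Lemma~\ref{truth}, $\bar\nu\nVdash\phi$ for any node $\nu$ of type $t_0$. Lemma~\ref{total} gives determinism and totality.

There are at most $(2n+1)2^n$ types. Hence, the number of nodes, the number $\lambda$, and the order of $\mathbb{G}$ are all $2^{O(n)}$. A state consists of two nodes, at most $n$ keys, at most $n$ counters, and at most $n(n+1)$ shares. This gives the bound on the number of states.
\end{proof}

\begin{theorem}[strong completeness]\label{strong}
Let $\Phi$ be one-step, $F\subseteq\Phi$, and $\phi\in\Phi$. If $F\nvdash\phi$, then some state of a deterministic game satisfies all formulae in $F$ but not $\phi$. In the total case, this game is total.
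\end{theorem}
\begin{proof}
Repeat the first paragraph of the previous proof with $\Sigma=\Phi$ and with $F\cup\{\neg\phi\}$ in place of $\{\neg\phi\}$.
\end{proof}

The completeness theorem of~\cite{jn24} follows from the single-trust case of Theorem~\ref{strong}.

\section{Complexity and Lower Bounds}\label{complexity section}

In the decision problem, the datasets and coalitions of the input formula are finite and explicitly listed. When a variable $x\in V$ is given, $\Box$ stands for $[\e]^{\e,\e}_{\{x\}}$.

\begin{theorem}\label{complexity}
Let $V\ne\e$. For each of the four languages, validity is EXPTIME-complete over each of these classes: all games, deterministic games, total games, and total deterministic games.
\end{theorem}
\begin{proof}
By Theorems~\ref{soundness} and~\ref{completeness}, validity over each class is derivability in the matching system. For the upper bound, we use Pratt's elimination method~\cite{pratt}. Let $\Sigma$ consist of the $n$ subformulae of $\phi$. Start with the set of all types. While some type violates Definition~\ref{blueprint} relative to the current set, delete it. The process ends with a blueprint. Both conditions of that definition are monotone in $S$, so no member of any blueprint is ever deleted. By Lemmas~\ref{canonical} and~\ref{truth} and soundness, $\nvdash\phi$ iff $\phi\notin F(t)$ for some remaining type $t$. There are $2^{O(n)}$ types, challenges, and candidate answers. Each set $Z^\rho_{l+1}$ is computed from $Z^\rho_l$ by a similar deletion process. So the running time is $2^{O(n)}$ times a polynomial in the length of $\phi$.

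For the lower bound, recall that satisfiability in the basic modal logic with the universal modality is EXPTIME-hard~\cite{hem}. Given a formula $\chi$ of that logic, take a fresh proposition $q$. Form $\chi^*$ by translating the box as $\Box(q\to\cdot)$ and the universal modality as $\B^\e_\e(q\to\cdot)$. If a game satisfies $q\wedge\chi^*$, then its $q$-states, with the outcome relation of $\Box$, form a Kripke model of $\chi$. Conversely, take a Kripke model of $\chi$ and make $q$ true in all its worlds. Add one world where $q$ is false, accessible from every world including itself. With a single action and with equality as $\sim_x$, this is a total game that satisfies $q\wedge\chi^*$.
\end{proof}

The next theorem shows how far Theorems~\ref{completeness} and~\ref{strong} can be improved.

\begin{theorem}\label{lower}
Assume that $\mathcal{A}\ne\e$ in item 1 and that $V\ne\e$ in items 2 and 3.
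\begin{enumerate}
\item For each $m\ge1$, some formula with $m$ strategy subformulae is satisfiable in a total game, but in none with fewer than $m$ actions. For arbitrary games, the same holds with the bound $m-1$.
\item For each $k$, some formula with $O(k)$ subformulae is satisfiable in a total game, but in no game with fewer than $2^k$ states.
\item In the languages with $\U$ and $\W$, no sound system with finite derivations is strongly complete.
\end{enumerate}
The formulae in items 1 and 2 are one-step and single-trust.
\end{theorem}
\begin{proof}
1. Let $a\in\mathcal{A}$ and $\gamma_i=p_i\wedge\bigwedge_{j\ne i}\neg p_j$ for $1\le i,j\le m$. Formula $\bigwedge_i[\{a\}]^{\e,\e}_\e\gamma_i$ holds in a game where the $i$-th action of $a$ always leads to a $\gamma_i$-state. In a total game, each action of $a$ has an outcome, so it cannot serve two conjuncts. For arbitrary games, replace one conjunct with $\neg[\{a\}]^{\e,\e}_\e\bot$, which again gives each action an outcome.

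2. Read $p_1,\dots,p_k$ as a binary number. Formula $d_i=(p_i\leftrightarrow\neg(p_1\wedge\dots\wedge p_{i-1}))$ gives the $i$-th bit of the next number modulo $2^k$. Consider
$$
\B^\e_\e\Big(\neg\Box\bot\wedge\bigwedge_{i\le k}\big((d_i\to\Box p_i)\wedge(\neg d_i\to\Box\neg p_i)\big)\Big).
$$
It holds on a cycle of $2^k$ states with equality as $\sim_x$. In any game that satisfies it, each state has an outcome that encodes the next number, so all $2^k$ numbers occur.

3. The set $\{\Box p,\Box\Box p,\dots\}\cup\{\neg\Box(p\W\bot)\}$ is unsatisfiable. Each of its finite subsets holds at the start of a long enough path, with equality as $\sim_x$, whose last state loops and is the only one where $p$ is false. Thus, the set is consistent in any sound system with finite derivations.
\end{proof}

\section{Explicit Trustworthiness}\label{explicit section}

Designers often prefer not to rely on any one sensor. Imagine a lander with $k$ controllers $a_1,\dots,a_k$, each able to ensure $p$ if its own sensor $x_i$ is trustworthy. If it is known that some sensor is trustworthy, then together they ensure $p$ without trusting any particular one. To say this, we add a formula $\tau_x$ for each $x\in V$, where $w\Vdash\tau_x$ iff $x\in\mathcal{T}_w$. The argument above shows the validity of
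\begin{equation}\label{sensors}
\Big(\bigwedge_{i\le k}[\{a_i\}]^{\{x_i\},\e}_\e p\Big)\wedge\B^\e_\e\Big(\bigvee_{i\le k}\tau_{x_i}\Big)\to[\{a_1,\dots,a_k\}]^{\e,\e}_\e p.
\end{equation}

In this section, $\Phi$ is the full or the one-step language, with separate ex ante and ex post trust, extended by the formulae $\tau_x$. All superscripts are required to be finite. Let $\tau_T=\bigwedge_{x\in T}\tau_x$. We add two axioms.
\begin{enumerate}
\item[12.] Explicit Trust: $\B^T_X\phi\leftrightarrow\B^\e_X(\tau_T\to\phi)$ and $[C]^{A,P}_X\phi\leftrightarrow[C]^{A,\e}_X(\tau_P\to\phi)$,
\item[13.] Redundancy:
$$
\Big(\bigwedge_{i\in I}[C_i]^{A_i,\e}_X\psi_i\Big)\wedge\B^A_X\Big(\bigvee_{Q\in\mathcal{Q}}\beta(Q,I)\Big)\to[C]^{A,\e}_X\phi,
$$
where $I$ is finite, the $C_i$ are pairwise disjoint subsets of $C$, $\mathcal{Q}$ is a finite family of finite datasets, and
$$
\beta(Q,I)=\tau_Q\wedge[\e]^{Q,\e}_V\Big(\Big(\bigwedge_{i\in I,\;A_i\subseteq Q}\psi_i\Big)\to\phi\Big).
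$$
\end{enumerate}
The Redundancy axiom says that several strategies, played together, achieve $\phi$ if in each possible state those whose data is trustworthy are enough for $\phi$.

\begin{theorem}\label{explicit}
Theorems~\ref{soundness} through~\ref{complexity} hold for the languages and systems of this section. In Theorem~\ref{completeness}, number $n$ must also count the variables that occur in superscripts.
\end{theorem}
\begin{proof}
Soundness is shown in the appendix. Require $\Sigma$ to contain $\tau_x$ for each variable $x$ in its superscripts. Replace item 1 of Definition~\ref{type} with $T(t)=\{x\mid\tau_x\in F(t)\}$, and say that $E$ realises $t$ if $E\cap\Sigma=F(t)$. By Explicit Trust and Truth, each $E$ realises exactly one type $t$. For a superscript $T$ in $\Sigma$, we have $T\subseteq T(t)$ iff $\tau_T\in E$.

The proof of Lemma~\ref{canonical} needs only Lemma~\ref{answer} and the formulae $\hat t$, which still exist. The later arguments use item 1 of Definition~\ref{type} only to count the types, of which there are now at most $2^{|\Sigma|}$. The new case of Lemma~\ref{truth}, for $\tau_x$, holds because $\mathcal{T}_w=T(t_w)$. So it remains to reprove Lemma~\ref{answer}. The first claim of Lemma~\ref{base} is still available.

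For a belief challenge, choose $E'$ as before and note that $\tau_T\in E^T_X$ by Explicit Trust. For any other challenge, with ballot $J$ and scope $X$, let $R$ be the set of all $\rho\in F(t)$ called by $J$ such that $X_\rho\subseteq X$. Put $\psi_\rho=(\tau_{P_\rho}\to h(\rho))$. By Explicit Trust and Monotonicity, $[C_\rho]^{A_\rho,\e}_X\psi_\rho\in E$ for each $\rho\in R$.

\smallskip\noindent{\em Strategy challenge $(\sigma,J)$, where $\alpha_\sigma=(C,A,P,X)$.} Put $\phi=(\tau_P\to h(\sigma))$, so that $[C]^{A,\e}_X\phi\notin E$. The set
$$
E^A_X\cup\{\neg\beta(Q,I)\mid Q\subseteq V\text{ and }I\subseteq R\text{ are finite}\}
$$
is consistent. Indeed, $\beta(Q,I)$ implies $\beta(Q,I')$ for $I\subseteq I'$ by Lemma~\ref{normal}. Thus, an inconsistency would give $\B^A_X\bigvee_{Q\in\mathcal{Q}}\beta(Q,I)\in E$ for a single set $I$ and a finite family $\mathcal{Q}$, contrary to Redundancy. Extend the set to $E'$. Then $E'\approx_X E$ and $\tau_A\in E'$.

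Let $N$ be the set of all $\chi$ such that $\tau_Q\wedge[\e]^{Q,\e}_V\chi\in E'$ for some finite $Q$. By Monotonicity, finitely many witnesses $Q$ can be replaced with their union. So $N$ is closed under $\vdash$ by Lemma~\ref{normal}. The set
$$
N\cup\{\psi_\rho\mid\rho\in R,\ \tau_{A_\rho}\in E'\}\cup\{\neg\phi\}
$$
is consistent. Otherwise, $N$ would contain $(\bigwedge_{\rho\in I}\psi_\rho)\to\phi$ for a finite set $I$ of such $\rho$. Enlarging the witness $Q$ by the sets $A_\rho$ for $\rho\in I$ would give $\beta(Q,I)\in E'$. Extend the set to $E''$, and let $t'$ and $t''$ be the types realised by $E'$ and $E''$.

Since $\neg\phi\in E''$, we have $\tau_P\in E''$ and $h(\sigma)\notin E''$. By Public Belief and Monotonicity, $(E')^\e_\e\subseteq N$, so $E''\approx_\e E'$. Let $\rho$ bind $(t',J,t'')$. Then $\tau_{A_\rho}\in E'$ and $\tau_{P_\rho}\in E''$. If $X_\rho\subseteq X$, then $\psi_\rho\in E''$, so $h(\rho)\in E''$. Otherwise, $C_\rho=\e$, and $N$ contains $\tau_{P_\rho}\to g(\rho)$ by Lemma~\ref{goal}, Explicit Trust, and Monotonicity. In both cases, $g(\rho)\in E''$.

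\smallskip\noindent{\em Totality challenge $J$.} Take $E'=E$. If $E^\e_\e\cup\{\psi_\rho\mid\rho\in R,\ \tau_{A_\rho}\in E\}$ were inconsistent, then, as in Case III of Lemma~\ref{answer}, $\B^Q_V\bot\in E$ for a finite union $Q$ of such sets $A_\rho$. By Explicit Trust and Truth, $\neg\tau_Q\in E$, which is impossible. Extend the set to $E''$. Then $E''\approx_\e E$. For each binding formula $\rho$, set $E''$ contains $\psi_\rho$ and $\tau_{P_\rho}$, and thus $h(\rho)$ and $g(\rho)$.
\end{proof}

Unlike the other axioms, Redundancy has no fixed number of modalities. With our inference rules and infinitely many actors and variables, this cannot be avoided. Below, a substitution replaces atomic propositions with formulae and leaves each $\tau_x$ unchanged.

\begin{theorem}\label{unbounded}
Let $k\ge2$, and let the actors $a_i$ and the variables $x_i$ in formula (\ref{sensors}) be distinct. Consider all formulae that are valid in total games and whose strategy modalities have fewer than $k$ different ex ante superscripts. Formula (\ref{sensors}) is not derivable from their substitution instances by the rules of Section~\ref{axioms}.
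\end{theorem}
\begin{proof}
We define total games $G_1,\dots,G_k$ that differ only in the mechanism. The states are $1,\dots,k$, no variable distinguishes them, $\mathcal{T}_j=\{x_j\}$, and $p$ holds only in state $1$. The actions are $0$ and $1$. In game $G_i$, if the state is $j\ne i$ and actor $a_j$ plays $1$, then the next state is $1$. In all other cases, any state can be next.

Let index $\alpha$ have ex ante superscript $A$. Function $\Out_\alpha$ is the same in all games $G_i$ such that $A\ne\{x_i\}$. Indeed, if $A=\e$, then every state where $P$ is trustworthy is an outcome, reached through state $i$. If $A=\{x_j\}$, then only the transitions from state $j\ne i$ matter. For any other $A$, there are no outcomes. Define {\em hybrid} satisfaction by using these common outcome functions in Definition~\ref{sat}. Under it, the premises of (\ref{sensors}) are true, but the conclusion is false because state $2$ is always an outcome.

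Let $\chi$ be one of the formulae in the statement. Choose $i$ such that $\{x_i\}$ is not an ex ante superscript in $\chi$. A substitution instance of $\chi$ has the same hybrid truth set as $\chi$ has in $G_i$ when each proposition is valued by the hybrid truth set of its substitute. Thus, the instance is true in all states. Modus Ponens and Necessitation preserve this property. So do Induction and Coinduction, by Lemma~\ref{fixed} applied in a game $G_i$ that supplies $\Out_\alpha$. Therefore, (\ref{sensors}) is not derivable.
\end{proof}

\section{Conclusion}

We extended the completeness theorem for doxastic strategies to multi-step goals, to separate ex ante and ex post trust, and, for finite trusted datasets, to explicit statements about trustworthiness. Sharing secrets among the data variables gives finite deterministic countermodels and an exponential-time decision procedure. The worst-case number of states lies between $2^{\Omega(n)}$ and $2^{O(n^3)}$, and we have not closed this gap. Our results do not cover coalitions that remember earlier values of the data.

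\appendix
\begin{center}{\Large\sc Technical Appendix}\end{center}

\section{Proof of Lemma~\ref{fixed}}

\begin{proof}
Each set $\Gamma(Z)$ is a union of $\sim_X$-classes. We also use the following observation. Suppose that strategy $\mathbf{s}$ witnesses item 4 or item 5 of Definition~\ref{sat} at $w$, and that $v\in\Out_\alpha(w,\mathbf{s}(w))$ does not satisfy $\phi$. Prefixing $w$ to a $\phi$-free run from $v$ gives a $\phi$-free run. Hence, $v\Vdash\psi$ and $\mathbf{s}$ witnesses the same item at $v$.

Let $Y=\|[\alpha](\psi\W\phi)\|$ and let $Z$ be the greatest fixed point. The observation gives $Y\subseteq\Gamma(Y)$, so $Y\subseteq Z$. Conversely, on each class inside $Z$, choose a profile that witnesses its inclusion in $\Gamma(Z)$. On the other classes, choose any profile. After its first state, each $\phi$-free run of this strategy from $Z$ stays in $\|\psi\|\cap Z$. Thus, $Z\subseteq Y$.

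Now let $Y=\|[\alpha](\psi\U\phi)\|$ and let $Z$ be the least fixed point. Suppose that $\mathbf{s}$ witnesses item 5 at $w\notin Z=\Gamma(Z)$. Then some $v\in\Out_\alpha(w,\mathbf{s}(w))$ lies outside of $\|\phi\|\cup(\|\psi\|\cap Z)$. By the observation, $v\notin Z$ and $\mathbf{s}$ witnesses item 5 at $v$. Repeating this step gives an infinite $\phi$-free run from $w$, a contradiction. Thus, $Y\subseteq Z$. Conversely, $Z$ is the union of the sets $Z_\xi=\Gamma(\bigcup_{\xi'<\xi}Z_{\xi'})$ over all ordinals $\xi$. On each class inside $Z$, choose a profile that witnesses its inclusion in $Z_\xi$ for the least possible $\xi$. On the other classes, choose any profile. Each step of a $\phi$-free run of this strategy from $Z$ leads to a state in $\|\psi\|\cap Z$ with a smaller ordinal. So all such runs are finite, and $Z\subseteq Y$.
\end{proof}

\section{Soundness}

\begin{proof}[Proof of Theorem~\ref{soundness}, including axioms 12 and 13]
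Axioms 1 through 4, the belief part of Monotonicity, Modus Ponens, and Necessitation depend only on the Boolean and belief clauses, and are sound by~\cite[Theorem 1]{jn24}. Fixed Point, Induction, and Coinduction are sound by Lemma~\ref{fixed} and the Knaster--Tarski theorem.

{\em Monotonicity and Cooperation.} The set of outcomes can only shrink when $A$, $P$, or $X$ grows, or when the profile is extended to a larger coalition. For Cooperation, take the union of the two profiles.

{\em Strategic Introspection.} The truth value of $[C]^{A,P}_X\phi$ is constant on each $\sim_X$-class. If the class has a state where $A$ is trustworthy, then $\B^A_X[C]^{A,P}_X\phi$ has the same value. If not, both formulae are vacuously true, because $\Delta$ is nonempty.

{\em Belief in Unavoidability.} Let $w\Vdash\B^A_X[\e]^{A,P}_Y\phi$, and let $v$ be an outcome at $w$ for index $(\e,A,P,X)$, reached through $u$. Then $u\Vdash[\e]^{A,P}_Y\phi$, and $v$ is an outcome at $u$ for index $(\e,A,P,Y)$. Hence, $v\Vdash\phi$.

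{\em Public Belief.} The premise says that $\phi$ holds in all states where $P$ is trustworthy. Each outcome is such a state.

{\em Totality.} If $w\nVdash\B^A_X\bot$, then $A\subseteq\mathcal{T}_u$ for some $u\sim_X w$. In a total game, each profile then has an outcome for index $(C,A,\e,X)$, reached through $u$. Hence, $w\nVdash[C]^{A,\e}_X\bot$.

{\em Explicit Trust.} Both equivalences restate the definitions, since $v\Vdash\tau_T$ iff $T\subseteq\mathcal{T}_v$.

{\em Redundancy.} Suppose that the premises hold at $w$. Let $s\in\Delta^C$ extend profiles that witness the formulae $[C_i]^{A_i,\e}_X\psi_i$. Let $v$ be an outcome of $s$ for index $(C,A,\e,X)$, reached through $u$. Then $u\Vdash\beta(Q,I)$ for some $Q\in\mathcal{Q}$, and so $Q\subseteq\mathcal{T}_u$. For each $i$ with $A_i\subseteq Q$, state $v$ is thus an outcome of the $i$-th profile, and $v\Vdash\psi_i$. State $v$ is also an outcome at $u$ for index $(\e,Q,\e,V)$. Therefore, $v\Vdash\phi$.
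\end{proof}

\end{document}
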